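# An Integral Law for Safe Learning of Symbolic Models in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much clearance a controller needs to follow a symbolic model safely while it learns the plant $x^+=f(x,u)+d(x)+v$. The noise is adversarial with Euclidean norm at most $\sigma$, and the unknown map $d$ has vector-valued RKHS norm at most $B$. Let $\omega$ be the modulus of continuity of the kernel's feature map, and define $R$ by
$$2e\int_\sigma^R \frac{s\,ds}{\omega(s)^2}=B^2 .$$
For fully actuated plants, one sample per symbolic state gives precision $24R$ in every dimension. For radial kernels (scale mixtures of Gaussians), no deterministic controller guarantees $R/4$ in all dimensions. For the squared exponential kernel of unit length scale, $R\sim\sigma e^{B^2/(2e)}$ as $\sigma\to0$.

The upper bound extends, with $\sigma$ and $B$ rescaled, to underactuated plants with unmatched uncertainty, provided the candidate models are uniformly incrementally stabilizable. Under that assumption we give an exploration algorithm that can start from one sample at an equilibrium and is always safe. On a given set of waypoints with enough clearance, it finds every loop linked to the start by a chain of nearby loops. For radial kernels, the required clearance vanishes with the noise, uniformly in the dimension, exactly when the integral above diverges at zero. In contrast, if the unused norm bound times the slope of $\omega$ at zero exceeds one, certifying a thin invariant set for all models consistent with the data takes exponentially many samples in the dimension.

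## 1. Introduction

Symbolic control replaces a continuous plant by a finite transition system, solves a logical specification on that system, and refines the solution into a feedback law. The refined trajectory stays within a known distance of the symbolic one. This distance, the precision, is the clearance that the symbolic plan must keep from unsafe states.

Hashimoto, Saoud, Kishida, Ushio and Dimarogonas [1] extended this method to plants with an unknown state-dependent term in a reproducing kernel Hilbert space (RKHS). They enclose the unknown term in deterministic intervals, build a symbolic model on a grid, and collect more data inside the resulting controlled invariant set. Their procedure is safe and terminates. It requires an initial safety controller, and it does not say which regions will be learned or how many samples this takes. They leave the effect of the norm bound as an open issue.

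In this paper we ask what clearance is necessary and sufficient for safe learning, whatever method is used. The answer is the number $R=R(\sigma,B)$ defined in the abstract.

1. **Upper bounds.** A fully actuated plant can follow a symbolic model with one sample per state at precision $24R$ (Theorem 1). A rescaled bound holds for any $f$ if the candidate models are uniformly incrementally stabilizable (Theorem 2). The dimension does not enter either formula.
2. **Safe exploration.** Under the same assumption, the symbolic model can be learned safely along one trajectory, with a completeness guarantee relative to a given waypoint set (Theorem 3).
3. **Lower bound.** For radial kernels and the full RKHS ball, no deterministic controller guarantees precision $R/4$ in all dimensions. A subexponential amount of prior data does not change this (Theorem 4).
4. **Limits of invariant sets.** In the same setting, once the unused norm bound exceeds a kernel-dependent threshold, any method that certifies one set for all consistent models needs exponentially many samples to reach a small clearance (Theorem 5).

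The gap between items 1 and 4 has a simple cause. Intervals let the unknown function spend its whole norm again at every step. Against a controller that updates its model, it can spend that norm only once.

*(Related works)*: Safe learning with Gaussian processes usually relies on confidence bounds for the dynamics [1–3]. Recent guarantees for stochastic noise assume an initially safe policy and bound the sample size through the information gain [4]. For bounded noise, optimal pointwise bounds are known [5,6]. Theorem 5 applies to jointly invariant sets built from these optimal bounds as well. Data-driven abstractions are surveyed in [7]. Sadraddini and Belta [8] put the set of consistent parameters into the symbolic state. Their method is complete for finite systems, and it partitions the state and parameter spaces for continuous ones.

Our question is in the spirit of Xie and Guo [9], who found the largest Lipschitz uncertainty that feedback can handle in a scalar plant. Ho [10] recently computed the exact minimax value of a scalar parametric problem. The closest upper bounds are those of Ho, Le, Doyle and Yue [11], who combine a robust controller with a selector of consistent models. We use the same architecture. Their bounds depend on a compact parametrization and on the efficiency of the selector. Adaptive control in an RKHS is studied in [12], and nearly dimension-free cumulative performance bounds appear in [13,14].

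Several of our tools are borrowed. Transient bounds from square-summable model updates are used for linear plants in [15]. Hysteresis switching comes from [16], and tracking interfaces come from [17,18]. Chen and Hazan [19] proved exponential lower bounds for linear plants by sending the state into new orthogonal directions, and Theorem 4 uses this idea. To our knowledge, the integral law, its constant $2e$, the resulting test on the kernel, and the consequences for symbolic models are new.

*Notation.* We write $|\cdot|$ for the Euclidean norm and $\operatorname{dist}$ for the Euclidean distance. Logarithms are natural.

## 2. Preliminaries

### 2.1 Kernels and their modulus

Let $k_1,\dots,k_n$ be kernels on $\mathbb R^n$. Let $\mathcal H$ be the product of their RKHSs, with norm $\|g\|^2=\sum_i\|g_i\|_{k_i}^2$. We fix a *modulus* $\omega$ such that
$$\|k_i(\cdot,x)-k_i(\cdot,x')\|_{k_i}\le\omega(|x-x'|)\quad\text{for all } i,x,x'.$$
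We require that $\omega$ is continuous and nondecreasing, vanishes only at $0$, and has $\omega(s)/s$ nonincreasing. The reproducing property gives
$$|g(x)-g(x')|\le\|g\|\,\omega(|x-x'|),\qquad g\in\mathcal H. \tag{1}$$

In the *radial case*, every $k_i$ equals $k(x,x')=\psi(|x-x'|)$, where $\psi(s)=\int_0^\infty e^{-us^2}d\nu(u)$ for a finite positive measure $\nu$ not concentrated at $0$. This includes the squared exponential, Matérn and rational quadratic kernels. We then take the exact modulus
$$\omega(s)=\sqrt{2\psi(0)-2\psi(s)} .$$
It has the required properties because $1-e^{-us^2}$ increases in $s$ and $(1-e^{-us^2})/s^2$ decreases.

### 2.2 The integral law

Put $q(s)=s^2/\omega(s)^2$, a positive nondecreasing function. For $a>0$ and $b\ge0$, let $R(a,b)\ge a$ be the unique solution of
$$2e\int_a^{R(a,b)}q(s)\,\frac{ds}{s}=b^2. \tag{2}$$
Also put $\kappa=\lim_{s\to0}\omega(s)/s\in(0,\infty]$.

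**Lemma 1.**

(i) $R$ is nondecreasing in both arguments, and $R(ca,b)\le cR(a,b)$ for $c\ge1$.

(ii) Let $b>0$. Then $R(a,b)\to0$ as $a\to0$ if and only if
$$\int_0^1\frac{s\,ds}{\omega(s)^2}=\infty. \tag{3}$$

(iii) If $\kappa<\infty$, then $R(a,b)\le a\,e^{\kappa^2b^2/(2e)}$, and the ratio of the two sides tends to $1$ as $a\to0$.

*Proof.* (i) Monotonicity is clear. Multiplying both limits in (2) by $c$ does not decrease the integral, since $q(cs)\ge q(s)$.

(ii) Under (3), for each $\rho>0$ the integral from $a$ to $\rho$ exceeds $b^2/(2e)$ when $a$ is small. If (3) fails, choose $\rho>0$ such that the integral from $0$ to $\rho$ is at most $b^2/(2e)$. Then $R(a,b)\ge\rho$ for all $a$.

(iii) We have $q\ge\kappa^{-2}$, and $q(s)\to\kappa^{-2}$ as $s\to0$. ∎

The next lemma is the source of the constant $2e$ in the upper bound. Its proof is in Appendix A.

**Lemma 2.** Let $\xi_t,\delta_t\ge0$ be finite or infinite sequences with
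$$\xi_0\le a,\qquad \xi_{t+1}\le a+\delta_t\,\omega(\xi_t),\qquad \sum_t\delta_t^2\le b^2 .$$
Then $\xi_t\le8R(a,b)$ for all $t$.

## 3. Problem formulation

### 3.1 System description

As in [1], the plant is
$$x_{t+1}=f(x_t,u_t)+d(x_t)+v_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U,\quad |v_t|\le\sigma. \tag{4}$$
The map $f$ and the bound $\sigma>0$ are known, and the state is measured. Each step reveals
$$y_t=x_{t+1}-f(x_t,u_t)=d(x_t)+v_t .$$

**Assumption 1.** The map $d$ belongs to a known closed convex set $\mathcal D\subseteq\{g\in\mathcal H:\|g\|\le B\}$.

The coordinatewise bounds $B_i$ and $\sigma_v$ of [1] imply ours with $B^2=\sum_iB_i^2$ and $\sigma=\sqrt n\,\sigma_v$. Independence of the dimension always refers to fixed $B$ and $\sigma$.

A *data set* $\mathcal S$ is a finite set of pairs $(x,y)$ with $|y-d(x)|\le\sigma$. We call these $x$ the *sample points*. The consistent models form the closed convex set
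$$\mathcal C(\mathcal S)=\{g\in\mathcal D:\ |g(x)-y|\le\sigma\ \text{for all }(x,y)\in\mathcal S\}.$$

Fix a finite set of *waypoints* $\mathcal Z\subset\mathbb R^n$ and a finite set of reference inputs $\mathcal U_{\mathsf q}\subseteq\mathcal U$. The waypoints may form a grid or a sparse roadmap. A *step* is a triple $\alpha=(z,\bar u,z')\in\mathcal Z\times\mathcal U_{\mathsf q}\times\mathcal Z$. Its *defect* under a model $g$ is
$$\Delta_g(\alpha)=f(z,\bar u)+g(z)-z' .$$
Our upper bounds assume that steps could be tracked if the model were known.

**Assumption 2 (uniform incremental stabilizability).** There are constants $\lambda\in[0,1)$, $M\ge1$, $\bar\varepsilon>0$ and an orthogonal projection $\Pi$ such that each $g\in\mathcal D$ has known maps $V_g$ and $\iota_g$ with the following properties.

(i) For $z\in\mathcal Z$, the function $V_g(\cdot,z)$ is $M$-Lipschitz and satisfies $|x-z|\le V_g(x,z)\le M|x-z|$.

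(ii) If $\alpha=(z,\bar u,z')$, $|x-z|\le\bar\varepsilon$ and $|\Delta_g(\alpha)|\le\bar\varepsilon$, then $u=\iota_g(x,\alpha)$ lies in $\mathcal U$ and
$$V_g\big(f(x,u)+g(x),\,z'\big)\le\lambda V_g(x,z)+M\,|\Pi\Delta_g(\alpha)| .$$

The weakest form is $\Pi=I$. No continuity in $g$ is required. We call the plant *matched* if $\Pi g\equiv0$ for all $g\in\mathcal D$. We call it *fully actuated* if $\lambda=0$, $M=1$ and $\Pi=0$, which means that the input achieves $f(x,u)+g(x)=z'$. Appendix C gives an example of each kind and an unmatched example.

### 3.2 Precision and invariant sets

A *symbolic model* is a directed graph whose states are waypoints and whose transitions are steps. A *run* is a sequence of transitions $\alpha_t=(z_t,\bar u_t,z_{t+1})$. It may be chosen online.

**Definition 1.** A *refinement* is a deterministic rule that computes $u_t$ from $\mathcal S$, $x_0,\dots,x_t$ and $\alpha_0,\dots,\alpha_t$. It has *precision* $\varepsilon$ if $|x_t-z_t|\le\varepsilon$ for all $t$, for every run with $z_0=x_0$, every $d\in\mathcal C(\mathcal S)$ and every admissible noise sequence.

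Such a refinement gives an $\varepsilon$-approximate alternating simulation from the symbolic model to the plant extended by the controller's memory. Any temporal property enforced on the runs then holds for the plant up to $\varepsilon$. In particular, the plant stays in a safe set $\mathcal X$ if the waypoints have *clearance* $\varepsilon$, meaning that their closed $\varepsilon$-balls lie in $\mathcal X$.

**Definition 2.** A nonempty set $\mathcal X_S$ is *jointly invariant* if for each $x\in\mathcal X_S$ there is $u\in\mathcal U$ such that $f(x,u)+g(x)+v\in\mathcal X_S$ for all $g\in\mathcal C(\mathcal S)$ and all $|v|\le\sigma$.

A safety game built on pointwise error bounds that are valid for all consistent models, as in [1], produces sets of this kind.

### 3.3 Goal and overview of the approach

We seek the best precision that can be guaranteed in all dimensions, and an exploration algorithm that works at such a clearance. Section 4 constructs the symbolic model and its refinement for given data. Section 5 collects the data safely. Section 6 proves the lower bounds and determines the precision up to universal constants for fully actuated plants with radial kernels.

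## 4. Constructing and refining symbolic models

### 4.1 Learning $d$ by minimum-norm consistent models

Unless stated otherwise, the estimate $g_t$ is the minimum-norm element of $\mathcal C(\mathcal S_t)$, where $\mathcal S_t$ contains $\mathcal S$ and the pairs $(x_s,y_s)$ for $s<t$. When $\mathcal D$ is the full ball, the representer theorem reduces this to a second-order cone program whose solution does not depend on $B$. The following fact is standard.

**Lemma 3.** Let $g_t$ be the minimum-norm elements of nonempty closed convex sets $\mathcal C_0\supseteq\mathcal C_1\supseteq\cdots$. For all $t_0<t_1<\cdots$,
$$\sum_j\|g_{t_{j+1}}-g_{t_j}\|^2\le\sup_t\|g_t\|^2 .$$

*Proof.* For $s<t$ we have $g_t\in\mathcal C_s$, so $\langle g_s,g_t-g_s\rangle\ge0$. Hence $\|g_t-g_s\|^2\le\|g_t\|^2-\|g_s\|^2$, and the sum telescopes. ∎

If every $\mathcal C_t$ contains $d$, the bound is at most $\|d\|^2$. The next lemma charges each prediction error to a change of model.

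**Lemma 4.** Let $g,g'\in\mathcal C(\mathcal S)$, and let $z$ be within $h$ of a sample point of $\mathcal S$. If $|g'(x)-y|\le\sigma$, then
$$|y-g(x)|\le3\sigma+\|g'-g\|\,\omega(|x-z|+h).$$

*Proof.* At the sample point, $|g'-g|\le2\sigma$. That point is within $|x-z|+h$ of $x$. By (1), $|g'(x)-g(x)|\le2\sigma+\|g'-g\|\,\omega(|x-z|+h)$. Now add $|y-g'(x)|\le\sigma$. ∎

### 4.2 The symbolic model

Fix a covering radius $h\ge0$ and a quantization tolerance $\eta\ge0$.

**Definition 3.** The states of $S_{\mathsf q}(\mathcal S)$ are the waypoints within $h$ of a sample point. A step $(z,\bar u,z')$ between states is a transition if some $(x,y)\in\mathcal S$ satisfies
$$|x-z|\le h,\qquad |f(z,\bar u)+y-z'|\le\eta+\sigma+B\omega(h).$$

The model only grows when data are added. For $h=0$, its states are sample points, and no data are needed around them. Call a step *true* if $|\Delta_d(\alpha)|\le\eta$, and put
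$$\mu=\eta+2\sigma+2B\omega(h).$$

**Lemma 5.** Every true step between states is a transition. Every transition satisfies $|\Delta_g(\alpha)|\le\mu$ for all $g\in\mathcal C(\mathcal S)$.

*Proof.* If $(x,y)\in\mathcal S$, $|x-z|\le h$ and $g\in\mathcal C(\mathcal S)$, then (1) gives $|g(z)-y|\le\sigma+B\omega(h)$. Both claims follow from the triangle inequality. ∎

### 4.3 Refinement for fully actuated plants

**Theorem 1.** Let Assumptions 1 and 2 hold for a fully actuated plant, with $\bar\varepsilon\ge\max\{\mu,\,8R(3\sigma+h,B)\}$. Apply $u_t=\iota_{g_t}(x_t,\alpha_t)$ along any run of $S_{\mathsf q}(\mathcal S)$ with $z_0=x_0$. Then
$$|x_t-z_t|\le8R(3\sigma+h,\|d\|)\qquad\text{for all }t .$$
This remains true if each $\alpha_t$ is taken from the updated model $S_{\mathsf q}(\mathcal S_t)$. For $h=0$, the precision is at most $24R(\sigma,B)$.

*Proof.* Put $\xi_t=|x_t-z_t|+h$ and $\delta_t=\|g_{t+1}-g_t\|$. Suppose the bound holds up to time $t$. By Lemma 5, Assumption 2(ii) applies at all times $s\le t$, so $x_{s+1}-z_{s+1}=y_s-g_s(x_s)$. Lemma 4, applied to $\mathcal S_s$, gives
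$$\xi_{s+1}\le3\sigma+h+\delta_s\,\omega(\xi_s).$$
By Lemma 3, $\sum_s\delta_s^2\le\|d\|^2$. Lemma 2 now gives the bound at time $t+1$. The last claim follows from Lemma 1(i). ∎

The error depends on the true norm $\|d\|$. A conservative $B$ enlarges the certified clearance, but it does not enlarge this bound on the actual deviation.

### 4.4 Refinement for general plants

In general $V_g$ depends on $g$, and each change of model can multiply it by $M$. We therefore keep a *working model* $\gamma_t$ and replace it only after the estimate has moved far enough to pay for the change. Put
$$\theta=\frac{1-\lambda}{4},\qquad \Lambda=\frac{M^2}{1-\lambda},\qquad r=h+\frac{M(\mu+3\sigma)}{\theta}. \tag{5}$$

**Algorithm 1 (refinement).** Set $\gamma_0=g_0$. For $t=0,1,\dots$:

1. Put $V_t=V_{\gamma_t}(x_t,z_t)$ and $\xi_t=V_t+h$. Apply $u_t=\iota_{\gamma_t}(x_t,\alpha_t)$.
2. Observe $y_t$, compute $g_{t+1}$, and put $\delta_t=\|g_{t+1}-\gamma_t\|$.
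3. If $M\delta_t\,\omega(\xi_t)>\theta\xi_t$, call $t$ an *alarm* and set $\gamma_{t+1}=g_{t+1}$. Otherwise set $\gamma_{t+1}=\gamma_t$.

We analyze the algorithm for a wider class of estimates, which Section 5 needs.

**Proposition 1.** Let Assumptions 1 and 2 hold. Run Algorithm 1 along a run of $S_{\mathsf q}(\mathcal S)$ with $|x_0-z_0|\le r$. Suppose the estimates $g_t\in\mathcal C(\mathcal S)$ satisfy $|g_{t+1}(x_t)-y_t|\le\sigma$ and
$$\sum_j\|g_{t_{j+1}}-g_{t_j}\|^2\le Q\quad\text{for all } t_0<t_1<\cdots. \tag{6}$$
Let $\varepsilon_Q=R(2Mr,10\Lambda\sqrt Q)$, and suppose $\varepsilon_Q\le\bar\varepsilon$. Then:

(i) $|x_t-z_t|\le\xi_t\le\varepsilon_Q$ for all $t$.

(ii) If $t$ is not an alarm, then
$$V_{t+1}\le(1-3\theta)V_t+\theta h+M\big(|\Pi\Delta_{\gamma_t}(\alpha_t)|+3\sigma\big)\le(1-3\theta)V_t+\theta r .$$

(iii) If $h>0$, there are at most $Q\,\big(M\omega(h)/(\theta h)\big)^2$ alarms.

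*Proof.* We prove (i) by induction and obtain (ii) on the way. Initially $\xi_0\le Mr+h\le2Mr$. While (i) holds, Assumption 2(ii) applies, because $|\Delta_{\gamma_t}(\alpha_t)|\le\mu\le r\le\bar\varepsilon$. The state $x_{t+1}$ differs from $f(x_t,u_t)+\gamma_t(x_t)$ by $y_t-\gamma_t(x_t)$. Lemma 4 therefore gives
$$V_{\gamma_t}(x_{t+1},z_{t+1})\le\lambda V_t+M\big(|\Pi\Delta_{\gamma_t}(\alpha_t)|+3\sigma\big)+M\delta_t\,\omega(\xi_t). \tag{7}$$

Suppose $t$ is not an alarm. The last term is at most $\theta(V_t+h)$, and $\lambda+\theta=1-3\theta$. This proves (ii). It follows that $V_{t+1}\le\max\{V_t,r/3\}$, so $\xi_{t+1}\le\max\{\xi_t,2Mr\}$.

Suppose $t$ is an alarm. By Assumption 2(i), $V_{t+1}$ is at most $M$ times the left side of (7). Since $\xi_t<M\delta_t\,\omega(\xi_t)/\theta$,
$$\xi_{t+1}\le M\xi_t+M\theta r+M^2\delta_t\,\omega(\xi_t)\le\frac{Mr}{4}+5\Lambda\,\delta_t\,\omega(\xi_t).$$
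If $\xi_{t+1}>2Mr$, then $Mr/4<\xi_{t+1}/8$, and hence
$$\xi_{t+1}\le6\Lambda\,\delta_t\,\omega(\xi_t). \tag{8}$$

Now put $\bar\xi_t=\max\{\xi_t,2Mr\}$ and
$$\Phi_t=2e\int_{2Mr}^{\bar\xi_t}\frac{s\,ds}{\omega(s)^2}.$$
We have $\Phi_0=0$, and $\Phi$ can increase only at an alarm with $\xi_{t+1}>\bar\xi_t$. At such a time, (8) gives
$$\Phi_{t+1}-\Phi_t\le\frac{e\,\xi_{t+1}^2}{\omega(\bar\xi_t)^2}\le36e\,\Lambda^2\delta_t^2\le100\Lambda^2\delta_t^2 .$$
At an alarm, $\delta_t$ is the distance between consecutive working models. By (6), the sum of $\delta_t^2$ over alarms is at most $Q$. Thus $\Phi_{t+1}\le100\Lambda^2Q$, which is (i) at time $t+1$.

Finally, $\xi_t\ge h$ and $s/\omega(s)$ is nondecreasing. Each alarm therefore has $\delta_t>\theta h/(M\omega(h))$, which proves (iii). ∎

**Theorem 2.** Let Assumptions 1 and 2 hold with $\bar\varepsilon\ge R(2Mr,10\Lambda B)$. Algorithm 1 with minimum-norm estimates is a refinement of $S_{\mathsf q}(\mathcal S)$ that satisfies
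$$|x_t-z_t|\le R(2Mr,\,10\Lambda\|d\|)\qquad\text{for all } t .$$
For $h=0$ and $\eta\le\sigma$, its precision is at most $48\Lambda\,R(\sigma,10\Lambda B)$.

*Proof.* By Lemma 3, Proposition 1 applies with $Q=\|d\|^2$. For $h=0$ and $\eta\le\sigma$ we have $2Mr=8\Lambda(\eta+5\sigma)\le48\Lambda\sigma$. Apply Lemma 1(i). ∎

## 5. Learning symbolic models with safe exploration

We now collect the data along one trajectory. Fix a home waypoint $z_0=x_0$ and an integer $\ell\ge1$. A *loop* is a sequence of between $1$ and $\ell$ consecutive steps from $z_0$ back to $z_0$. It is *true* if all its steps are true. Choose
$$h=\frac{4M(\eta+3\sigma)}{\theta},\qquad \varepsilon=R(2Mr,\,25\Lambda B). \tag{9}$$
A waypoint is *marked* if it is within $h/2$ of a sample point. Waypoints within $h/2$ of a marked one are then states of the symbolic model.

A loop can be followed safely before it is known to be true. To follow it closely enough to mark it, the algorithm assumes that the loop is accurate until the data refute this. For a loop $L$, define the closed convex set
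$$\mathcal C_L(\mathcal S)=\{g\in\mathcal C(\mathcal S):\ |\Pi\Delta_g(\alpha)|\le\eta\ \text{for all steps }\alpha\text{ of }L\}.$$

**Algorithm 2 (safe exploration).** While $S_{\mathsf q}(\mathcal S)$ has an untested loop $L$ that contains an unmarked waypoint and has $\mathcal C_L(\mathcal S)\ne\varnothing$, test $L$ as follows.

1. Restart Algorithm 1 and follow $L$ repeatedly. Add every observation to $\mathcal S$.
2. Use the minimum-norm element of $\mathcal C_L(\mathcal S)$ as the estimate. If this set becomes empty, call $L$ *refuted* and use the minimum-norm element of $\mathcal C(\mathcal S)$ for the rest of the test.
3. Stop the test at the end of a lap in either of two cases:
   - $L$ is not refuted, and $|x_t-z_t|\le h/2$ throughout the lap, including its endpoints;
   - $L$ is refuted, and the state is within $r$ of $z_0$.

When no such loop remains, return $S_{\mathsf q}(\mathcal S)$.

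**Theorem 3.** Let Assumptions 1 and 2 hold with $\bar\varepsilon\ge\varepsilon$, and let all waypoints have clearance $\varepsilon$ in $\mathcal X$.

(i) *Safety.* The state stays in $\mathcal X$ throughout Algorithm 2. Afterwards, every run of the returned model from $z_0$ can be followed with error at most $\varepsilon$.

(ii) *Termination.* Each test takes at most
$$\Big(2+\frac{6B^2M^2\omega(h)^2}{\theta^2h^2}\Big)\Big(2\ell+\Big\lceil\frac{\log(12\varepsilon/h)}{3\theta}\Big\rceil\Big)$$
time steps. Each loop is tested at most once. For a matched plant there are at most $|\mathcal Z|$ tests.

(iii) *Completeness.* Let $L_1,\dots,L_m$ be true loops. Suppose every waypoint of $L_j$ is within $h/2$ of an initially marked waypoint or of a waypoint of some $L_i$ with $i<j$. Then every $L_j$ belongs to the returned model, and all its waypoints are marked.

(iv) *Fully actuated plants.* If the plant is fully actuated and we set $\gamma_{t+1}=g_{t+1}$ at every step, then (i)–(iii) hold with $\varepsilon=8R(3\sigma+h,B)$, provided $\bar\varepsilon\ge\max\{\varepsilon,\mu\}$. For $\eta\le\sigma$, this clearance is at most $536\,R(\sigma,B)$.

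*Proof.* (i) Each test starts within $r$ of $z_0$, by the stopping rule and $h\le r$. All its estimates are consistent with the data present at its start and with the latest observation.

Before a refutation, the estimates are minimum-norm elements of nested subsets of $\mathcal D$. The same is true after it. By Lemma 3, each of these two periods contributes at most $B^2$ to a sum of the form (6). At most one term joins the periods, and that term is at most $4B^2$. Proposition 1 thus applies with $Q=6B^2$, and $10\sqrt6\le25$ gives $|x_t-z_t|\le\varepsilon$. After termination, apply Proposition 1 once more with $Q=B^2$.

(ii) Put $T_0=\lceil\log(12\varepsilon/h)/(3\theta)\rceil$, so that $(1-3\theta)^{T_0}\varepsilon\le h/12$. Consider $T_0+2\ell$ consecutive steps with no alarm and no refutation event.

If $L$ has not been refuted, the working model satisfies $|\Pi\Delta_{\gamma_t}(\alpha_t)|\le\eta$. Proposition 1(ii) and (9) give
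$$V_{t+1}\le(1-3\theta)V_t+\tfrac54\theta h .$$
After $T_0$ steps, $V_t\le5h/12+h/12=h/2$, and this persists for the next $2\ell$ steps. These contain a full lap, so the test ends.

If $L$ has been refuted, the second inequality in Proposition 1(ii) gives $V_t\le r/3+h/12\le r$ after $T_0$ steps, and again the test ends.

Proposition 1(iii) bounds the number of alarms, and there is at most one refutation. This gives the stated duration.

For a matched plant, $\Pi\Delta_g$ does not depend on $g$. A nonempty $\mathcal C_L(\mathcal S)$ then equals $\mathcal C(\mathcal S)$ throughout the test. No loop is refuted, so each test marks a new waypoint.

(iii) We use induction on $j$, at the moment of termination. If the earlier loops are marked, every waypoint of $L_j$ is within $h$ of a sample point. By Lemma 5, $L_j$ belongs to the model. Moreover, $d\in\mathcal C_{L_j}(\mathcal S)$ at all times. If $L_j$ had an unmarked waypoint, termination would imply that it had been tested. That test could not end in refutation, so it marked every waypoint of $L_j$, a contradiction.

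(iv) Since $\Pi=0$, the estimate is the minimum-norm consistent model during the whole execution. Theorem 1 gives safety. Here $V_g(x,z)=|x-z|$ does not depend on $g$, so replacing the working model at every step preserves Proposition 1(ii). Lemma 3 preserves the bound on alarms. The proofs of (ii) and (iii) therefore apply unchanged. For $\eta\le\sigma$ we have $3\sigma+h\le67\sigma$, and Lemma 1(i) finishes the proof. ∎

**Remark 1.** No initial safety controller is supplied. It is enough to have one sample at $z_0$ and a true step from $z_0$ to itself. Chains as in (iii) arise by sampling a continuous family of periodic trajectories through $z_0$ that starts at this equilibrium, provided $\mathcal Z$ and $\mathcal U_{\mathsf q}$ contain the sampled points.

**Remark 2.** The bounds in (ii) depend on $\mathcal Z$, so choosing a full grid brings back an exponential dependence on $n$. For unmatched plants, the number of tests may be exponential in $\ell$.

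## 6. Lower bounds and the optimal precision

Throughout this section the kernel is radial and $\mathcal D$ is the full ball of radius $B$. The map $f$ and the set $\mathcal U$ are arbitrary. We suppose that some $d_0\in\mathcal H$ fits the data within $\sigma/2$ and leaves an unused norm
$$\beta=B-\|d_0\|>0 .$$
For example, $\beta=B$ is allowed if all observed values $y$ are zero. Fix $\tau>0$ with $\beta\omega(\tau)\le\sigma/2$ and $\tau\le\sigma/20$.

### 6.1 Directions that the data do not see

**Definition 4.** The data are *$K$-thin* if all sample points and waypoints are within $\tau$ of an affine subspace $W\ni x_0$ of codimension at least $K$.

**Lemma 6.** Suppose there are $N$ distinct sample points and waypoints in total, all within $A$ of $x_0$. The data are $K$-thin if $n\ge N+K$, or if
$$N<\frac1{2K}\exp\Big(\frac{n\tau^2}{2KA^2}\Big). \tag{10}$$

The proof is in Appendix B. For such a subspace $W$, inequality (1) gives
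$$g=0\text{ on }W,\quad\|g\|\le\beta\quad\Longrightarrow\quad d_0+g\in\mathcal C(\mathcal S). \tag{11}$$

**Lemma 7.** Let $W'$ be an affine subspace and let $\operatorname{dist}(x,W')=\rho>0$. There is a scalar function $\varphi$ of RKHS norm $1$ that vanishes on $W'$ and has $\varphi(x)=\omega(2\rho)/2$.

*Proof.* Let $x^*$ be the reflection of $x$ in $W'$, and put
$$\varphi=\frac{k(\cdot,x)-k(\cdot,x^*)}{\omega(2\rho)} .$$
Its norm is $1$ because $|x-x^*|=2\rho$. Points of $W'$ are equidistant from $x$ and $x^*$, so $\varphi$ vanishes there. Finally, $\varphi(x)=(\psi(0)-\psi(2\rho))/\omega(2\rho)=\omega(2\rho)/2$. ∎

### 6.2 A lower bound for every controller

**Theorem 4.** In the setting of this section, let $R=R(\sigma,\beta)$ and $K=1+\lfloor2\log(R/\sigma)\rfloor$. Suppose the data are $K$-thin. For every deterministic causal controller there are $d\in\mathcal C(\mathcal S)$, an admissible noise sequence and a time $t\le K$ such that
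$$\operatorname{dist}(x_t,\mathcal Z)>R/4 .$$

*Proof.* Let $J\ge0$ be the largest integer with $2\sigma e^{J/2}\le\max\{R,2\sigma\}$. Then $J+1\le K$. Define
$$\rho_t=\sigma e^{(t-1)/2}\quad(1\le t\le J+1),\qquad c_t=\frac{2\rho_{t+1}}{\omega(2\rho_t)}\quad(1\le t\le J).$$
By maximality of $J$, we have $\rho_{J+1}>R/(2\sqrt e)>0.3R$. Since $q$ is nondecreasing,
$$c_t^2=e\,q(2\rho_t)\le2e\int_{2\rho_t}^{2\rho_{t+1}}q(s)\,\frac{ds}s .$$
These intervals have disjoint interiors and lie in $[\sigma,R]$. Hence $\sum_tc_t^2\le\beta^2$.

Take $x_0$ as the origin and put $W_0=W$. We construct states $x_{t+1}$, unit vectors $w_t\perp W_t$, and subspaces $W_{t+1}=W_t+\mathbb Rw_t$ for $t=0,\dots,J$. The construction maintains
$$x_0,\dots,x_{t+1}\in W_{t+1},\qquad\operatorname{dist}(x_{t+1},W_t)\ge\rho_{t+1}. \tag{12}$$

At time $t$, the history determines $u_t$. For $t\ge1$, let $\varphi_t$ be the function of Lemma 7 for $x_t$ and $W_{t-1}$. Put
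$$p_t=f(x_t,u_t)+d_0(x_t)+\sum_{1\le s<t}c_s\varphi_s(x_t)\,w_s .$$
Let $w_t$ be the direction of the component of $p_t$ orthogonal to $W_t$. If that component is zero, take any unit vector orthogonal to $W_t$. One exists because $t<K$. Set
$$x_1=p_0+\sigma w_0,\qquad x_{t+1}=p_t+c_t\varphi_t(x_t)\,w_t\quad(t\ge1).$$
We have $\sigma=\rho_1$ and $c_t\varphi_t(x_t)\ge c_t\,\omega(2\rho_t)/2=\rho_{t+1}$. This proves (12).

Now define
$$g=\sum_{t=1}^Jc_t\varphi_t\,w_t,\qquad d=d_0+g .$$
The $w_t$ are orthonormal, so $\|g\|^2=\sum_tc_t^2\le\beta^2$. Also $g$ vanishes on $W$, so $d\in\mathcal C(\mathcal S)$ by (11).

For $s>t$, the function $\varphi_s$ vanishes on $W_{s-1}$, which contains $x_t$. The constructed states are therefore the closed-loop trajectory for this one fixed $d$, with $v_0=\sigma w_0$ and no further noise. Finally,
$$\operatorname{dist}(x_{J+1},\mathcal Z)\ge\operatorname{dist}(x_{J+1},W)-\tau>0.3R-0.05R=R/4 .\qquad∎$$

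### 6.3 A lower bound for jointly invariant sets

Put
$$\rho_*=\inf\{\rho>0:\ \beta\omega(2\rho)\le2\rho\}.$$
This number does not depend on $\sigma$, and it is positive when $\beta\kappa>1$.

**Theorem 5.** In the setting of this section, suppose the data are $1$-thin. Every jointly invariant set $\mathcal X_S$ satisfies
$$\sup_{x\in\mathcal X_S}\operatorname{dist}(x,\mathcal Z)\ge\rho_*-\tau .$$
Thus, with $N$ and $A$ as in Lemma 6, a jointly invariant set with a smaller supremum requires $N\ge\frac12\exp\big(n\tau^2/(2A^2)\big)$.

*Proof.* Enlarge $W$ to a hyperplane with unit normal $w$. Let $\rho=\sup_{x\in\mathcal X_S}\operatorname{dist}(x,W)$, which we may assume is finite.

Take $x\in\mathcal X_S$ at distance $s$ from $W$, together with its input from Definition 2. Let $\varphi$ be given by Lemma 7, or let $\varphi=0$ if $s=0$. Both models $d_0\pm\beta\varphi w$ are consistent, by (11). With the noises $\pm\sigma w$, they give two successors in $\mathcal X_S$ that differ by $(2\sigma+\beta\omega(2s))\,w$. Hence
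$$2\rho\ge2\sigma+\beta\omega(2s).$$
Letting $s\to\rho$ shows that $\rho>0$ and $\beta\omega(2\rho)\le2\rho$, so $\rho\ge\rho_*$. Since $\mathcal Z$ is within $\tau$ of $W$, the first claim follows. The second is (10) with $K=1$. ∎

For example, take $\psi(s)=e^{-s^2/2}$, $B=2$, zero observed values, and the sample points as waypoints. For $f(x,u)=u$ and $\mathcal U=\mathbb R^n$, Theorem 1 keeps the state within $24e^{2/e}\sigma<51\sigma$ of the waypoints. On the other hand, $\rho_*\ge1$, because $2\omega(2)>2$. With fewer than exponentially many samples in a bounded region, every jointly invariant set reaches distance about $1$ from the waypoints, however small $\sigma$ is.

### 6.4 The optimal precision

**Corollary 1.** Let the kernel be radial and $B>0$.

(i) Consider plants with $f(x,u)=f_0(x)+u$, $\mathcal U=\mathbb R^n$ and $\mathcal D$ the full ball, and take $h=0$. Let $\varepsilon^*$ be the infimum of the $\varepsilon$ such that every model $S_{\mathsf q}(\mathcal S)$, in every dimension, has a refinement of precision $\varepsilon$. Then
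$$\tfrac14R(\sigma,B)\le\varepsilon^*\le24\,R(\sigma,B).$$

(ii) Suppose (3) holds. For fixed $B$, $M$ and $\lambda$, and for $\eta\le\sigma$, the clearance required by Algorithm 2 tends to $0$ as $\sigma\to0$, uniformly in $n$.

(iii) Suppose (3) fails and $\mathcal D$ is the full ball. There is $\varepsilon_0>0$ with the following property. For every $\sigma>0$, every $n\ge1+2\log(R(\sigma,B)/\sigma)$ and every $f$, no deterministic controller that starts from the single sample $(x_0,0)$ can guarantee $|x_t-x_0|\le\varepsilon_0$ for all $t$.

*Proof.* The upper bound in (i) is Theorem 1. For the lower bound, take $\mathcal S=\{(x_0,0)\}$, $\mathcal Z=\{x_0\}$ and the self-loop with $\bar u=x_0-f_0(x_0)$. Apply Theorem 4 with $d_0=0$, $W=\{x_0\}$ and $n\ge K$.

For (ii), formulas (5) and (9) give $r\to0$, and Lemma 1(ii) applies. For (iii), apply Theorem 4 to the same data as in (i), with $\varepsilon_0=\frac14\inf_{\sigma>0}R(\sigma,B)$. This number is positive by Lemma 1(ii). ∎

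The table evaluates (2) for common kernels. In it, $K_1$ is the modified Bessel function.

| Kernel | $\omega(s)^2$ as $s\to0$ | $R(\sigma,B)$ as $\sigma\to0$ |
|---|---|---|
| Squared exponential, $e^{-s^2/2}$ | $\sim s^2$ | $\sim\sigma\,e^{B^2/(2e)}$ |
| Matérn, smoothness above $1$ | $\sim\kappa^2s^2$ | $\sim\sigma\,e^{\kappa^2B^2/(2e)}$ |
| Matérn, smoothness $1$: $sK_1(s)$ | $\sim s^2\log(1/s)$ | $\sigma^{\exp(-B^2/(2e))+o(1)}$ |
| Matérn, smoothness $p<1$ | of order $s^{2p}$ | positive limit |

## 7. Conclusions and future work

For fully actuated plants and radial kernels, one integral determines the dimension-independent precision of learned symbolic models up to universal constants. Safe exploration is possible at a constant multiple of that clearance. The same integral, rescaled, suffices for all uniformly incrementally stabilizable model classes. These guarantees use the controller's future model updates, and Theorem 5 shows that jointly invariant sets cannot reproduce them in high dimension when $\beta\kappa>1$ and $\sigma$ is small, for kernels satisfying (3).

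Three questions remain open. Our lower bound needs a dimension of order $\log(R/\sigma)$, so the optimal law in a fixed smaller dimension is not determined. For underactuated plants, we have not found the best factor in front of $B$. Finally, the lower bounds concern deterministic controllers and worst-case guarantees, and randomized controllers with a small failure probability may do better.

## Appendix A. Proof of Lemma 2

We first show that for $0<\rho<\rho'$,
$$2e\int_\rho^{\rho'}q\big(s/\sqrt e\big)\,\frac{ds}s\le\frac{\rho'^2}{\omega(\rho)^2}. \tag{13}$$
Put $y=\rho'/\rho$, so that the right side is $q(\rho)y^2$. For $s\le\sqrt e\rho$, monotonicity of $q$ gives $q(s/\sqrt e)\le q(\rho)$. For $s\ge\sqrt e\rho$, monotonicity of $\omega$ gives $q(s/\sqrt e)\le q(\rho)s^2/(e\rho^2)$.

If $y\le\sqrt e$, the left side of (13) is at most $2e\,q(\rho)\log y\le q(\rho)y^2$. If $y>\sqrt e$, it is at most $q(\rho)\big(e+(y^2-e)\big)=q(\rho)y^2$. This proves (13).

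For $\xi\ge a$, define the strictly increasing function
$$\Psi(\xi)=2e\int_a^{\xi}\Big(1-\frac as\Big)^2q\big(s/\sqrt e\big)\,\frac{ds}s .$$
Put $\rho=\max\{\xi_t,a\}$ and $\rho'=\max\{\xi_{t+1},a\}$. If $\rho'>\rho$, the recursion gives $\delta_t\,\omega(\rho)\ge\rho'-a$. By (13),
$$\delta_t^2\ge\Big(1-\frac a{\rho'}\Big)^2\frac{\rho'^2}{\omega(\rho)^2}\ge\Psi(\rho')-\Psi(\rho).$$
If $\rho'\le\rho$, then $\delta_t^2\ge\Psi(\rho')-\Psi(\rho)$ holds trivially. Summing gives $\Psi(\max\{\xi_t,a\})\le b^2$ for all $t$.

It remains to compare $\Psi$ with (2). Write $R=R(a,b)$, and substitute $s=8u-3a$ for $u\in[a,R]$. Then $s\ge5u\ge5a$, so $q(s/\sqrt e)\ge q(u)$. Moreover,
$$\Big(1-\frac as\Big)^2\frac{ds}s=\frac{(s-a)^2(s+3a)}{s^3}\,\frac{du}u\ge\frac{du}u ,$$
because $(s-a)^2(s+3a)-s^3=a(s^2-5as+3a^2)>0$. Hence $\Psi(8R-3a)\ge b^2$, and therefore $\xi_t\le8R-3a$. ∎

## Appendix B. Proof of Lemma 6

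Take $x_0$ as the origin. If $n\ge N+K$, let $W$ be the span of the points.

Under (10), choose a uniformly random orthonormal frame $w_1,\dots,w_K$. The standard bound on spherical caps [20] states that a uniform unit vector $w\in\mathbb R^n$ satisfies
$$\Pr\big(|\langle w,p\rangle|>s|p|\big)\le2e^{-ns^2/2}\qquad(p\in\mathbb R^n,\ s\ge0).$$
Use $s=\tau/(A\sqrt K)$ and a union bound over the $KN$ pairs of a frame vector and a point. By (10), some frame satisfies $|\langle w_j,p\rangle|\le\tau/\sqrt K$ for all of them. Its orthogonal complement has codimension $K$ and is within $\tau$ of every point. ∎

## Appendix C. Plants that satisfy Assumption 2

In each example, $\mathcal U$ must contain the inputs indicated. They tend to $\bar u$ as $\bar\varepsilon\to0$, so bounded input sets are allowed when the reference inputs lie in their interior.

*Fully actuated.* Let $f(x,u)=f_0(x)+u$ with $f_0$ continuous. Take $V_g(x,z)=|x-z|$ and $\iota_g=z'-f_0(x)-g(x)$.

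*Matched.* Let $f(x,u)=Fx+Gu$, let $F+GH$ be Schur stable, and let every $g\in\mathcal D$ take values in the range of $G$. Let $\Pi$ project onto the orthogonal complement of that range. With the pseudoinverse $G^\dagger$, take
$$\iota_g=\bar u+H(x-z)-G^\dagger\big(g(x)-g(z)+\Delta_g(\alpha)\big).$$
Then $f(x,\iota_g)+g(x)-z'=(F+GH)(x-z)+\Pi\Delta_g(\alpha)$. For $V_g$, use a suitably scaled norm of $x-z$ in which $F+GH$ is a contraction.

*Unmatched.* Let $x=(x^1,x^2)$ have two blocks of equal size, and let $f(x,u)=(x^2,u)$. Suppose the first block of every $g\in\mathcal D$ is a $C$-Lipschitz function $g^1(x^1)$. Put $P(x)=x^2+g^1(x^1)$ and
$$V_g(x,z)=(1+C)\big(|x^1-z^1|+2|P(x)-P(z)|\big).$$
This function dominates $|x-z|$ and is Lipschitz in each argument with constant $M=(1+C)(3+2C)$.

Write $x^+=f(x,u)+g(x)$ and $z^+=f(z,\bar u)+g(z)$. The input enters $P(x^+)$ additively, so we can choose it to make $P(x^+)=P(z^+)$. Then
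$$V_g(x^+,z^+)=(1+C)\,|P(x)-P(z)|\le\tfrac12V_g(x,z).$$
Since $z^+-z'=\Delta_g(\alpha)$, Assumption 2 holds with $\lambda=1/2$ and $\Pi=I$.
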